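\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{example}{Example}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\epsilon}

\title{Universal approximation and minimal depth\\ for radial neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A radial neural network uses activations that rescale a feature vector according to its norm. Ganev, van Laarhoven and Walters showed that such networks approximate every asymptotically affine function $\R^n\to\R^m$ uniformly on $\R^n$, with width $n+m+1$ and a number of layers that grows with the accuracy. We prove that $n+m-1$ hidden layers of width at most $n+m$ always suffice, and that $n+m-2$ do not, whatever the widths and activations. On compact sets we determine all universal architectures; the smallest has hidden widths $(n,n-1,\dots,1,2,\dots,m)$. With $n+m$ layers, one can either approximate every continuous function on all of $\R^n$, or keep the asymptotic hypothesis and use a single explicit activation, which rounds the norm to an integer. For the Step-ReLU activation of the original theorem, we show that the minimal width is exactly $\max(n+1,m)$.
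\end{abstract}

\section{Introduction}

A layer with a pointwise activation evaluates a scalar nonlinearity once per coordinate. Widening the layer therefore adds nonlinearity, and one hidden layer is enough for universal approximation \cite{Cyb}. A layer with a \emph{radial rescaling} activation,
\begin{equation}\label{eq:radial}
\rho:\R^k\to\R^k,\qquad v\ \mapsto\ h(|v|)\,\frac{v}{|v|},
\end{equation}
evaluates a scalar nonlinearity only once, however large $k$ is. For networks built from such layers, the basic resource is depth.

Ganev, van Laarhoven and Walters \cite{GLW} introduced these \emph{radial neural networks} and proved that they are universal. Their main approximation theorem states that every asymptotically affine $f:\R^n\to\R^m$ is within $\eps$, on all of $\R^n$, of a radial network of width $n+m+1$. The proof uses the Step-ReLU activation and spends one layer on each ball in a fine cover of a compact set. For Lipschitz targets this gives a depth bound of order $\eps^{-n}$.

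We show that the depth need not depend on $f$ or $\eps$, and we find its optimal value, $n+m-1$. Informally, each layer can read one real number and write one. It takes $n$ layers to read the input and $m$ layers to write the output, and exactly one layer can be shared between the two tasks. Each half of this statement meets a difficulty. In the construction, $n$ norms locate a point of $\R^n$ only up to a reflection, and the resulting error must be controlled on the whole space. In the lower bound, the activations are arbitrary functions, so the network has no regularity to exploit.

The contributions of the paper are as follows.
\begin{itemize}
\item \emph{The minimal depth is $n+m-1$:} The theorem of \cite{GLW} holds with this many hidden layers and width $n+m$, and fails with fewer layers (Theorem~\ref{thm:main}, Corollary~\ref{cor:depth}).
\item \emph{The asymptotic hypothesis can be removed:} Every continuous function is approximable on all of $\R^n$ with $n+m$ hidden layers and width $\max(n,m,2)+1$ (Theorem~\ref{thm:all}).
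\item \emph{Universal architectures can be classified:} For compact domains we give a necessary and sufficient condition on the widths vector (Theorem~\ref{thm:class}).
\item \emph{Explicit activations also improve on the known bounds:} Rounding the norm achieves depth and width $n+m$ (Theorem~\ref{thm:round}). Step-ReLU achieves width $\max(n+1,m)$ and no less (Theorem~\ref{thm:step}).
\end{itemize}

\section{Related work}

{\bf Radial rescaling activations.}
Activations of the form \eqref{eq:radial} occur in capsule networks and equivariant networks \cite{SFH,WC}, and are studied by Bird \cite{Bird} under the name \emph{isotropic}. The closest work to ours is \cite{GLW}. Besides the theorem quoted above, it obtains width $\max(n,m)$ on compact sets when $n\ge2$, again with unbounded depth. Its compression theorem rests on the observation that a radial layer adds at most one dimension to the span of the features, and we use this observation in our lower bound. We know of no earlier depth bound for radial networks that is independent of the accuracy.

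{\bf Networks of fixed size.}
Maiorov and Pinkus \cite{MP} built a pointwise activation for which networks of fixed size are universal on a cube, by joining countably many functions into one. We borrow that device in Theorem~\ref{thm:class}. Yarotsky \cite{Yar} and Shen, Yang and Zhang \cite{SYZ} found explicit activations with the same property. They quantize the input and then fit finitely many values using a dense winding on a torus, and Theorem~\ref{thm:round} adapts this method. Cheng, Wang and Wang \cite{CWW} recently showed that, for scalar functions on $[0,1]^n$ with $n\ge2$, the least number of hidden pointwise neurons is $n+1$. These results concern compact domains and pointwise layers. A radial layer passes on a whole vector and multiplies all of it by the same factor, so the count is different: for $m=1$, we need $n$ scalar nonlinearities.

{\bf Minimal width and non-compact domains.}
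Park, Yun, Lee and Shin \cite{PYLS} proved that the minimal width of ReLU networks for $L^p$ approximation on $\R^n$ is $\max(n+1,m)$. Like theirs, our constructions first encode the input and then decode the output. Cai \cite{Cai} gave the lower bound $\max(n,m)$ for all activations. Van Nuland \cite{vN} studied uniform approximation on all of $\R^n$ by wide pointwise networks.

\section{Radial neural networks}

A \emph{profile} is a piecewise differentiable function $h:(0,\infty)\to\R$, with finitely many pieces in each bounded interval. As in \cite{GLW}, jumps are allowed. A profile defines an activation in every dimension by \eqref{eq:radial} and $\rho(0)=0$. A \emph{radial neural network} with hidden widths $(n_1,\dots,n_L)$ has the feedforward function
\[
F=T_{L+1}\circ\rho_L\circ T_L\circ\cdots\circ\rho_1\circ T_1 .
\]
Here the $n_i$ are positive integers, $n_0=n$, $n_{L+1}=m$, the maps $T_i:\R^{n_{i-1}}\to\R^{n_i}$ are affine, and each $\rho_i$ has its own profile. We call $L$ the \emph{depth}. The definition in \cite{GLW} also permits an activation after the last affine map, although the approximation theorems there do not use one. Such an activation counts here as one more hidden layer.

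\begin{example}
(1) \emph{Step-ReLU} has $h(r)=0$ for $r<1$ and $h(r)=r$ for $r\ge1$. (2) \emph{Radial rounding} has $h(r)=\lfloor r+\frac12\rfloor$. It keeps the direction of a vector and rounds its length to the nearest integer.
\end{example}

\begin{remark}
Bounded depth is impossible with Step-ReLU. For that activation, consider the convex sets $C_i=\{x:|T_i\circ\cdots\circ T_1(x)|<1\}$. The function $F$ is constant on each $C_i\setminus\bigcup_{j<i}C_j$ and affine outside their union. So its restriction to a line has at most $2L$ breakpoints.
\end{remark}

\section{Universal approximation}\label{sec:UA}

This section contains two results on all of $\R^n$. Both are proved in Appendix~\ref{app:UA}.

\subsection{Approximation of asymptotically affine functions}

Following \cite{GLW}, a continuous $f:\R^n\to\R^m$ is \emph{asymptotically affine} if there is an affine map $\ell$ with $f(x)-\ell(x)\to0$ as $|x|\to\infty$.

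\begin{theorem}[Universal approximation at minimal depth]\label{thm:main}
For every asymptotically affine $f:\R^n\to\R^m$ and every $\eps>0$, there is a function $F$ with the following properties.
\begin{enumerate}
\item $F$ is computed by a radial network with $n+m-1$ hidden layers, of widths
\[
(\underbrace{n,\dots,n}_{n-1},\,n+1,\,n+2,\dots,n+m),
\]
whose profiles are piecewise affine with finitely many pieces.
\item $|F(x)-f(x)|<\eps$ for all $x\in\R^n$.
\end{enumerate}
\end{theorem}

The proof uses the norm itself as memory. Suppose that $|Y|$ takes finitely many values. For small $\delta$, the number
\[
|Y-\delta e_i|^2=|Y|^2-2\delta Y_i+\delta^2
\]
determines both $|Y|$ and the coordinate $Y_i$. By alternately quantizing the norm and shifting, we store $|x|,x_1,\dots,x_{n-1}$ in a single norm while barely moving $x$. Layer $n$ must then write the first output coordinate without knowing the sign of $x_n$, so it also writes at the mirror image of the intended point. What it writes, however, is multiplied by an affine function of $x$, and we make this function nearly vanish on the mirror image. The remaining $m-1$ layers know the sign and write one coordinate each.

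\subsection{Approximation of arbitrary continuous functions}

One more layer removes the hypothesis at infinity, and allows a width close to the lower bound $\max(n,m)$.

\begin{theorem}\label{thm:all}
For every continuous $f:\R^n\to\R^m$ and every $\eps>0$, there is a function $F$ with the following properties.
\begin{enumerate}
\item $F$ is computed by a radial network with $n+m$ hidden layers, of widths at most $\max(n,m,2)+1$.
\item $|F(x)-f(x)|<\eps$ for all $x\in\R^n$.
\end{enumerate}
\end{theorem}

Here we cut $\R^n$ into infinitely many small cells and give each cell its own range of norms.

\section{Universal architectures}\label{sec:class}

The next result decides, for every widths vector, whether it is universal on compact sets. Its proof is in Appendix~\ref{app:class}. The relevant condition is
\begin{equation}\label{eq:star}
L\ge n+m-1\qquad\text{and}\qquad n_i\ge\max(n+1-i,\ m-L+i)\quad\text{for }i=1,\dots,L.
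\end{equation}

\begin{theorem}[Classification]\label{thm:class}
Fix $n,m\ge1$.
\begin{enumerate}
\item If \eqref{eq:star} holds, then radial networks with hidden widths $(n_1,\dots,n_L)$ uniformly approximate every continuous $f:K\to\R^m$ on every compact $K\subset\R^n$. One fixed step function can serve as the profile of every layer, for all targets and accuracies.
\item There is a smooth, compactly supported $f_*:\R^n\to\R^m$ such that
\[
\sup_{x\in[0,1]^n}|F(x)-f_*(x)|\ge1
\]
for every radial network $F$ whose widths violate \eqref{eq:star}. This remains true when the profiles are arbitrary functions $(0,\infty)\to\R$.
\end{enumerate}
\end{theorem}

For the first part, the architecture $(n,n-1,\dots,1,2,\dots,m)$ reads the spherical coordinates of $x$ one at a time, and then writes the output one coordinate at a time.

For the second part, we fix the norms seen by the first $n-1$ layers, one after another. Once the earlier norms are fixed, the next squared norm is a quadratic polynomial in $x$, whatever the profiles are. This leaves a semialgebraic arc of definite length on which those layers act affinely. If at most $m-1$ layers remain, then $F$ stays near a hyperplane along a nearly straight piece of the arc. We construct $f_*$ so that it does this along no such piece.

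Since $f_*$ is asymptotically affine, Theorem~\ref{thm:main} is sharp.

\begin{corollary}\label{cor:depth}
The least depth at which radial networks uniformly approximate all asymptotically affine functions $\R^n\to\R^m$ is $n+m-1$. The same number is the least depth for continuous functions on compact sets, and there it is attained together with the least possible width, $\max(n,m)$.
\end{corollary}

\section{Explicit activations}\label{sec:explicit}

The profiles in Section~\ref{sec:UA} depend on the target. We now fix an explicit activation and vary only the weights and biases. Proofs are in Appendix~\ref{app:explicit}.

\subsection{Bounded depth with radial rounding}

\begin{theorem}\label{thm:round}
For every asymptotically affine $f:\R^n\to\R^m$ and every $\eps>0$, there is a function $F$ with the following properties.
\begin{enumerate}
\item $F$ is computed by a radial network with $n+m$ hidden layers of widths at most $n+m$, all of which use radial rounding.
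\item $|F(x)-f(x)|<\eps$ for all $x\in\R^n$.
\end{enumerate}
\end{theorem}

By Corollary~\ref{cor:depth}, no choice of activations can save more than one layer. In Yarotsky's construction \cite{Yar}, the floor function is paired with a second, analytic activation that produces rationally independent numbers. Here the Euclidean norm produces them. The factor $1/|v|$ in \eqref{eq:radial} then makes the unwanted oscillations decay at infinity.

\subsection{Minimal width with Step-ReLU}

\begin{theorem}\label{thm:step}
Let $w=\max(n+1,m)$.
\begin{enumerate}
\item For every asymptotically affine $f:\R^n\to\R^m$ and every $\eps>0$, some Step-ReLU network $F$ with all hidden widths equal to $w$ satisfies $|F-f|<\eps$ on $\R^n$.
\item Some continuous, compactly supported $f:\R^n\to\R^m$ is at uniform distance at least $1$ from every Step-ReLU network whose hidden widths are all less than $w$.
\end{enumerate}
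\end{theorem}

This lowers the width $n+m+1$ of \cite{GLW} to its optimal value in the same setting. The construction uses two layers per ball of the cover, where theirs uses one.

\section{Conclusions and discussion}

The depth that radial networks need for universality is determined by the input and output dimensions alone. Extra width cannot reduce it, and neither higher accuracy nor the passage from compact sets to asymptotically affine functions increases it.

The results have two limitations. First, the constructions of bounded depth keep the information about $f$ in the profiles or in very precise weights. They describe what the architecture can express, and we make no claim about training or numerical stability. Second, all our profiles have jumps, as Step-ReLU does. The lower bound applies to continuous profiles, but we do not know the minimal depth for them.

It also remains open, for general $n$ and $m$, whether the extra layer in Theorems~\ref{thm:all} and~\ref{thm:round} is needed, and which widths are needed in Theorem~\ref{thm:main}.

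\appendix

\section{Organization of the appendices}

Appendices~\ref{app:UA}, \ref{app:class} and~\ref{app:explicit} prove the results of Sections~\ref{sec:UA}, \ref{sec:class} and~\ref{sec:explicit}, respectively. Beyond elementary analysis, they use two standard facts about semialgebraic sets and Kronecker's theorem, each stated where it is needed.

Throughout, the \emph{input} of layer $i$ is the argument of $\rho_i$, and its \emph{output} is the value of $\rho_i$. Consecutive affine maps merge, so affine operations cost no layers. In particular, we may change the coordinates of $x$ by any invertible affine map. Where a profile is left unspecified, it is $h(r)=r$. The standard basis vectors are $e_1,e_2,\dots$.

\section{Universal approximation proofs}\label{app:UA}

\subsection{Storing coordinates in the norm}

\begin{lemma}\label{lem:encode}
Let $0<\eta\le1<D$ and $B=\{x\in\R^n:|x|<D\}$. There are numbers $\gamma>0$ and $D'\in[D-\eta,D]$, and a radial network $Z:\R^n\to\R^n$ with $n-1$ hidden layers of width $n$, such that:
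\begin{enumerate}
\item[(a)] $|Z(x)-x|\le\eta$ for all $x$;
\item[(b)] $|Z(x)|<D'$ if and only if $x\in B$;
\item[(c)] if $x,x'\in B$ and $\bigl||Z(x)|-|Z(x')|\bigr|\le\gamma$, then $\bigl||x|-|x'|\bigr|\le\eta$ and $|x_j-x'_j|\le\eta$ for $j\le n-1$.
\end{enumerate}
Its profiles are piecewise affine with finitely many pieces.
\end{lemma}

\begin{proof}
For $i=0,\dots,n-1$ we construct a network $Z^i$ with $i$ hidden layers and $|Z^i(x)-x|\le i\eta/(4n)$. It will satisfy (b) with a constant $D_i$, and (c) for $j\le i$ with a constant $\gamma_i$. Start with $Z^0(x)=x$, $D_0=D$ and $\gamma_0=\eta$.

Given $Z^{i-1}$, choose $0<\mu\le\min(\gamma_{i-1},\eta/(5n))$ such that $D_{i-1}/\mu$ is an integer. Let $\rho$ have profile $\mu\lfloor r/\mu\rfloor$ for $r<D_{i-1}$ and $r$ for $r\ge D_{i-1}$. Put
\[
Y=\rho\circ Z^{i-1},\qquad Z^i=Y-\tfrac{\mu}{4}e_i,\qquad D_i=D_{i-1}-\tfrac\mu2 .
\]
Each point moves by at most $5\mu/4\le\eta/(4n)$. On $B$, the norm $|Y|$ is a multiple of $\mu$ and is at most $D_{i-1}-\mu$. Off $B$ it is at least $D_{i-1}$. This gives (b).

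Now let $x,x'\in B$, and suppose that $|Z^i(x)|$ and $|Z^i(x')|$ differ by at most $\gamma_i<\mu/2$. Then $|Y(x)|$ and $|Y(x')|$ differ by less than $\mu$, so they are equal. Hence $|Z^{i-1}(x)|$ and $|Z^{i-1}(x')|$ differ by less than $\mu\le\gamma_{i-1}$, and the conclusions of step $i-1$ apply. Moreover, $|Z^i|^2=|Y|^2-\mu Y_i/2+\mu^2/16$ and $|Z^i|\le D$ on $B$, so
\[
|Y_i(x)-Y_i(x')|\le4D\gamma_i/\mu .
\]
Since $Y$ moves each point by at most $\eta/4$, a small enough $\gamma_i$ gives $|x_i-x_i'|\le\eta$. Finally, take $Z=Z^{n-1}$, $D'=D_{n-1}$ and $\gamma=\gamma_{n-1}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: asymptotically affine functions}

\begin{proof}
{\bf Step 1: normalization.} Write $f=\ell+g$ with $\ell(x)=Ax+b$. At the cost of an error $\eps/3$, assume that $g$ is supported in a closed ball of radius $r_0$.

If $A\ne0$, rotate the coordinates so that $Ae_n\ne0$, and put $t_0=1$ and $A'=A$. If $A=0$, put $t_0=0$ and let $A'$ be any $m\times n$ matrix with $A'e_n\ne0$. In both cases $A=t_0A'$. Extend $u_1=A'e_n$ to a basis $u_1,\dots,u_m$ of $\R^m$, and write $g=\sum_jg_ju_j$. Fix $R$ with
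\[
R\ge\max(r_0+3,\,2\|g_1\|_\infty),\qquad \|g_1\|_\infty\|A'\|\,r_0/R<\eps/3 .
\]
Translate the coordinates so that the ball supporting $g$ has center $Re_n$. This changes $b$ but not $A$. Let $\sigma$ be the reflection that changes the sign of $x_n$, and define
\[
\tau(x)=t_0+\frac{g_1(x)+g_1(\sigma x)}{2R},\qquad
\Phi(z,t)=A'(z+tRe_n)+b-RAe_n .
\]
The function $\tau$ is $\sigma$-invariant and $|\tau|\le3/2$. The map $\Phi:\R^{n+1}\to\R^m$ is affine. Expanding,
\begin{equation}\label{eq:mirror}
\Phi\bigl(\tau(x)x,\tau(x)\bigr)-\ell(x)-g_1(x)u_1
=\frac{g_1(x)A'(x-Re_n)+g_1(\sigma x)A'(x+Re_n)}{2R}.
\end{equation}
We have $|x-Re_n|\le r_0$ where $g_1(x)\ne0$, and $|x+Re_n|\le r_0$ where $g_1(\sigma x)\neq0$. So \eqref{eq:mirror} has norm less than $\eps/3$ everywhere.

{\bf Step 2: the first $n$ layers.} Apply Lemma~\ref{lem:encode} with $D=2(R+r_0+3)$ and a small $\eta$. The input of layer $n$ is $p(x)=(Z(x),1)$. With $D''=\sqrt{D'^2+1}$, we have $|p(x)|<D''$ exactly when $x\in B$.

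Cut $[0,D')$ into finitely many intervals of length at most $\min(\gamma,\eta)$. Their nonempty preimages $E_k$ under $|Z|$ partition $B$. Choose $x^k\in E_k$, taking it in the support of $g$ whenever possible; in that case call $k$ \emph{active}. By (c) and the identity $x_n^2=|x|^2-\sum_{j<n}x_j^2$,
\begin{equation}\label{eq:beta}
\text{every point of $E_k$ is within }\beta=n\eta+\sqrt{2nD\eta}\text{ of $x^k$ or of $\sigma x^k$.}
\end{equation}

We claim that $|\tau(x^k)|\,|p(x^k)|<D''$. This is clear if $\tau(x^k)=t_0$. Otherwise $|x^k|\le R+r_0$, and the product is at most $\frac32(R+r_0+2)<D-1<D''$. We can therefore choose numbers $a_k$, within $\eta$ of $\tau(x^k)|p(x^k)|$, whose absolute values are distinct and lie in $(0,D'')$.

Let the profile of layer $n$ equal $a_k$ on the interval of norms corresponding to $E_k$, and $t_0r$ for $r\ge D''$. The output of the layer is
\[
P=a_k\,p/|p|\ \text{ on }E_k,\qquad P=t_0\,p\ \text{ off }B .
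\]
As $\eta\to0$,
\begin{equation}\label{eq:P}
P(x)\longrightarrow\bigl(\tau(x)x,\tau(x)\bigr)\quad\text{uniformly on }\R^n .
\end{equation}
Off $B$ this follows from (a), because $\tau=t_0$ there. On $E_k$ it follows from (a), from \eqref{eq:beta} and the uniform continuity and $\sigma$-invariance of $\tau$, and from the fact that $|p|\ge1$ varies by at most $\eta$.

{\bf Step 3: removing the ambiguity.} For active $k$, let $G_k=E_k\cap\{x_n>0\}$. These sets cover the support of $g$. Take $\eta$ so small that $\beta\le1$. Since $x^k_n\ge3$, statement \eqref{eq:beta} shows that $G_k$ lies within $\beta$ of $x^k$. It also shows that on $E_k$ the coordinate $Z_n$ has the sign of $x_n$ and satisfies $|Z_n|\ge1$.

Put $Q=P-\delta e_n$, where $\delta>0$ is less than a third of the smallest gap between the numbers $0$, $D''$ and $|a_k|$. On $E_k$, the norm $|Q|$ is within $\delta$ of $|a_k|$. Off $B$ it equals $\delta$ or is at least $D''-\delta$. On an active $E_k$,
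\[
|Q|^2=a_k^2+\delta^2-2\delta a_kZ_n/|p| .
\]
The last term has absolute value at least $2\delta|a_k|/D''$, and it has opposite signs on $G_k$ and on $E_k\setminus G_k$. We conclude:
\begin{quote}
(I) The values of $|Q|$ on the sets $G_k$ lie in pairwise disjoint compact intervals. Its values off $\bigcup_kG_k$ stay at a positive distance from these intervals.
\end{quote}

{\bf Step 4: the last $m-1$ layers.} Let $\kappa>0$. For $j=2,\dots,m$, let $t_j$ be the function equal to $1+\kappa g_j(x^k)$ on $G_k$ and to $1$ off $\bigcup_kG_k$. Define
\[
V_1=Q,\qquad V_j=t_j\cdot(V_{j-1},1)\in\R^{n+j}.
\]
The squared norm of $(V_{j-1},1)$ equals $|Q|^2+j-1$ off $\bigcup_kG_k$, and differs from this by $O(\kappa)$ on each $G_k$. So for small $\kappa$, property (I) holds with $(V_{j-1},1)$ in place of $Q$. Hence $V_j$ is the output of a radial layer with input $(V_{j-1},1)$, whose profile is $(1+\kappa g_j(x^k))r$ on the $k$-th interval and $r$ elsewhere.

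With $s_j=t_j\cdots t_m$ and $s_{m+1}=1$, we have $V_m=(s_2Q,s_2,\dots,s_m)$. Therefore
\[
F=\Phi(s_2Q+\delta e_n)+\sum_{j=2}^m\frac{s_j-s_{j+1}}{\kappa}\,u_j
\]
is an affine function of $V_m$, and is computed by a network of the stated shape.

Let $\tilde g_j$ equal $g_j(x^k)$ on $G_k$ and $0$ elsewhere. Then $(s_j-s_{j+1})/\kappa=\tilde g_js_{j+1}$. Also, $Q$ is bounded on $\bigcup_kG_k$, and $s_2=1$ elsewhere. So as $\kappa\to0$, the function $F$ tends uniformly to $\Phi\circ P+\sum_{j\ge2}\tilde g_ju_j$. As $\eta\to0$, we have \eqref{eq:P}, and $\tilde g_j\to g_j$ uniformly. Choose $\eta$, then $\delta$, then $\kappa$, so that $F$ is within $\eps/3$ of $\Phi(\tau(x)x,\tau(x))+\sum_{j\ge2}g_j(x)u_j$. Together with \eqref{eq:mirror}, this proves the theorem.
\end{proof}

\subsection{Proof of Theorem \ref{thm:all}: arbitrary continuous functions}

\begin{proof}
Let $c_1,\dots,c_n$ be affinely independent points of the hyperplane $x_n=0$. Put
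\[
d_i(x)=|(x-c_i,1)|\quad(i\le n),\qquad d_{n+1}(x)=|(x_n-1,1)| .
\]
The first $n$ functions determine $x_1,\dots,x_{n-1}$ and $x_n^2$, and the last one then determines $x_n$. For $k\ge1$, let $S_k=\{k\le d_1<k+1\}$. By compactness there is $\eta_k>0$ such that $|f(x)-f(x')|<\eps/2$ whenever $x,x'\in S_k$ and $|d_i(x)-d_i(x')|\le\eta_k$ for all $i$. Let $\cP_i$ be the partition of $\R^n$ that divides each $S_k$ according to the values $\lfloor d_1/\eta_k\rfloor,\dots,\lfloor d_i/\eta_k\rfloor$. Its parts are bounded, and each $S_k$ contains finitely many of them.

{\bf Encoding.} We claim that for $i\le n$ and any positive numbers $(N_E)_{E\in\cP_i}$, some network with $i$ hidden layers of width $n+1$ equals $N_E\cdot(x,1)$ on each $E$. Note that $N\cdot(x,1)$ and $N\cdot(x-c_i,1)$ are related by an invertible linear map independent of $N$.

For $i=1$, use the input $(x-c_1,1)$ and the profile $N_Er$ on the interval of norms corresponding to $E$. To pass from $i$ to $i+1$, enumerate $\cP_i$ and apply the claim with numbers $N_E$ that grow so fast that the ranges of $N_Ed_{i+1}$ on the parts $E$ lie in disjoint compact intervals tending to infinity. Give the next layer the input $N_E\cdot(x-c_{i+1},1)$, whose norm is $N_Ed_{i+1}$. Each $E'\in\cP_{i+1}$ contained in $E$ corresponds to its own subinterval of norms. The profile $(N'_{E'}/N_E)r$ there produces any desired factor $N'_{E'}$. This proves the claim.

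{\bf Decoding.} For each $G\in\cP_{n+1}$, choose $y=y^G\in\R^m$ with nonzero coordinates and with $|y-f|<\eps$ on $G$. Put $y_{m+1}=1$. Each $E\in\cP_n$ contains finitely many $G$. By a small perturbation we may assume that, for each $j=2,\dots,m$, these $G$ have distinct values of $|y_1/y_j|$.

Apply the claim with $i=n$, and on $G\subset E$ define
\[
V_j=(y_1N_E,\,y_1,\dots,y_j)/y_{j+1}\in\R^{j+1}\qquad(j=1,\dots,m).
\]
Layer $n+1$ receives $(N_E(x_n-1),N_E,1)$ and is to multiply it by $y_1/y_2$. The last two coordinates of the result form $V_1$. For $j\ge2$, layer $n+j$ receives $(V_{j-1},1)$ and is to multiply it by $y_j/y_{j+1}$, which gives $V_j$.

It remains to check that profiles with these effects exist. In layer $n+1$ the norm is $(N_E^2d_{n+1}^2+1)^{1/2}$, which distinguishes the parts $G\subset E$ by subintervals. In layer $n+j$ with $j\ge2$, the norm is constant on $G$ and asymptotic to $|y_1/y_j|N_E$ as $N_E\to\infty$. So it too distinguishes these parts when $N_E$ is large. Choose the $N_E$ one after another, so large that in each of these layers the norms on $E$ also exceed all norms on earlier parts by at least $1$. The required profiles then exist and have finitely many pieces in each bounded interval.

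The last $m$ coordinates of $V_m$ are $y^G$, and we take them as $F$. The hidden widths are $n+1$ (repeated $n$ times), then $3$, then $j+1$ for $j=2,\dots,m$.
\end{proof}

\section{Classification proofs}\label{app:class}

\subsection{Proof of Theorem \ref{thm:class}: sufficiency}

\begin{proof}
By Tietze extension and rescaling, assume $K=[1,2]^n$. We first treat the widths $(n,n-1,\dots,1,2,\dots,m)$. Put
\[
r_i=|(x_i,\dots,x_n)|,\qquad q_1=r_1,\qquad q_i=r_i/r_{i-1}\quad(2\le i\le n).
\]
The $q_i$ are continuous and positive on $K$, and together they determine $x$. Let $\cP_i$ be the finite partition of $K$ by the values $\lfloor q_1/\eta\rfloor,\dots,\lfloor q_i/\eta\rfloor$. For small $\eta$, the function $f$ varies by less than $\eps/2$ on each part of $\cP_n$.

We claim that, for any real numbers $(N_E)_{E\in\cP_i}$, layer $i\le n$ can be made to output $N_E\cdot(x_i,\dots,x_n)/r_i$ on each $E$. For $i=1$, use the input $x$ and a step profile. Given the claim for $i$, choose $N_E>0$ so that the intervals $N_E\cdot[\min q_{i+1},\max q_{i+1}]$ are disjoint. Delete the first coordinate of the output. The remaining vector has norm $N_Eq_{i+1}$, which identifies the part of $\cP_{i+1}$ containing $x$. A step profile now gives the claim for $i+1$. In particular, layer $n$ has width one and can output any function that is constant on the parts of $\cP_n$.

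For $E\in\cP_n$, choose $y=y^E$ with nonzero coordinates and $|y-f|<\eps$ on $E$. Put $y_{m+1}=1$ and $V_j=(y_1,\dots,y_j)/y_{j+1}$. Let layer $n$ output $V_1$. For $2\le j\le m$, the vector $V_j$ is a multiple of $(V_{j-1},1)=(y_1,\dots,y_j)/y_j$. For a generic choice of the $y^E$, the norms of the latter vectors are distinct for distinct $E$. So a layer of width $j$ with a step profile sends $(V_{j-1},1)$ to $V_j$. The final output is $V_m=y$.

If $L>n+m-1$, insert layers of width one after layer $n$, with step profiles that fix the finitely many values of $V_1$. Layer $i$ now has width $\max(1,n+1-i,m-L+i)$. Every widths vector satisfying \eqref{eq:star} is obtained from such a vector by padding with zero coordinates, which does not affect norms.

To obtain one profile, we follow \cite{MP}. Carry out the construction for all $n,m,L$, for a countable dense set of targets, and for $\eps=1,\frac12,\frac13,\dots$. This produces countably many layers. In each, the input norms lie in a compact interval $J\subset(0,\infty)$, on which we may take the profile $h$ to have finitely many steps. Multiplying the input by $\lambda>0$ and replacing $h(r)$ by $h(r/\lambda)$ leaves the output unchanged. Choose the factors $\lambda$ so that the intervals $\lambda J$ are disjoint and tend to infinity. The rescaled profiles, extended by zero, then join into a single step function.
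\end{proof}

\subsection{Semialgebraic sets}

A set in $\R^k$ has \emph{complexity at most $C$} if $k\le C$ and the set is a Boolean combination of sign conditions on at most $C$ polynomials of degree at most $C$. The coefficients are unrestricted. The complexity of a map is that of its graph. We use two standard facts \cite{BCR,vdD}.
\begin{itemize}
\item (Tarski--Seidenberg.) A set defined by a first-order formula of bounded length, from real constants and sets of bounded complexity, has bounded complexity. This covers compositions, derivatives, implicitly defined functions, and the set of points near which a map is $C^1$.
\item A semialgebraic map on a cube is $C^1$ on a dense open subset.
\end{itemize}
Cubes are closed and parallel to the axes.

\begin{lemma}\label{lem:flat}
Let $\phi$ be a map of complexity at most $C$ on a cube $I$ of side $s$.
\begin{enumerate}
\item[(a)] The map $\phi$ is $C^1$ on a subcube of side $cs$, where $c>0$ depends only on $C$.
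\item[(b)] If $|\phi|\le C$ and $\eta>0$, then $\phi$ varies by at most $\eta$ on a subcube of side $cs$, where $c>0$ depends only on $C$ and $\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Rescale $I$ to the unit cube. We first show that if $I$ is covered by boundedly many sets of bounded complexity, then one of them contains a subcube whose side is bounded below. Let $P$ be the product of all nonzero polynomials describing the sets, normalized by $\max_I|P|=1$. Its degree is bounded. All norms on a finite-dimensional space are equivalent, so $|\nabla P|$ is uniformly bounded on $I$. Thus $P$ has no zero on a subcube of definite side containing a maximum point of $|P|$. All the polynomials have constant sign on this subcube, so it lies in one of the sets.

For (a), cover $I$ by the set of interior points near which $\phi$ is $C^1$ and by its complement, which contains no cube. For (b), cover the ball of radius $C$ by boxes of diameter at most $\eta$ and take their preimages.
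\end{proof}

A \emph{$k$-patch of size $s$} is the image of a semialgebraic map $\alpha:I\to[0,1]^n$, where $I\subset\R^k$ is a cube of side $s$ and $u_1,\dots,u_k$ occur as $k$ of the coordinates of $\alpha(u)$. Its complexity is that of $\alpha$.

\begin{lemma}\label{lem:level}
Let $k\ge2$, and let $Q$ be a polynomial of degree at most $2$ on $\R^n$. Every $k$-patch of size $s$ and complexity at most $C$ contains a $(k-1)$-patch on which $Q$ is constant, of size at least $cs$ and complexity at most $C'$. Here $c>0$ and $C'$ depend only on $C$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:flat}(a), pass to a subcube on which $\phi=Q\circ\alpha$ is $C^1$. Let $\nu=\nabla\phi/|\nabla\phi|$, with $\nu=0$ where the gradient vanishes. By Lemma~\ref{lem:flat}(b), pass to a further subcube on which $\nu$ varies by at most $1/(2\sqrt k)$. In coordinates centered on this subcube, write it as $[-a,a]^k$.

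Either $\nu$ vanishes on the whole subcube, or it vanishes nowhere on it. In the first case $\phi$ is constant, and we restrict $\alpha$ to $u_k=0$.

In the second case, some coordinate of $\nu(0)$ has absolute value at least $1/\sqrt k$. After relabeling, and replacing $Q$ by $-Q$ if necessary, we have $\nu_k\ge1/(2\sqrt k)$ throughout. Let $u'\in\R^{k-1}$ have all coordinates at most $a/(2k)$ in absolute value, so that $|u'|<a/(2\sqrt k)$. The derivative of $\phi$ is then positive in the direction $(u',a)$ and negative in the direction $(u',-a)$. Hence
\[
\phi(u',-a)<\phi(0)<\phi(u',a).
\]
As $\phi$ is strictly increasing in $u_k$, there is a unique $\chi(u')\in(-a,a)$ with $\phi(u',\chi(u'))=\phi(0)$. The function $\chi$ has bounded complexity, and $u'\mapsto\alpha(u',\chi(u'))$ is the required patch.
\end{proof}

\subsection{Proof of Theorem \ref{thm:class}: necessity}

Call a patch \emph{controlled} if its size is bounded below, and its complexity above, by constants depending only on $n$ and $m$.

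\begin{proposition}\label{prop:arc}
Let $F$ be a radial network with arbitrary profiles whose widths violate \eqref{eq:star}. There are a controlled $1$-patch $\Sigma$ and affine maps $v_1,\dots,v_m:\R^n\to\R^{m+1}$ such that
\[
(F(x),1)\in\operatorname{span}\{v_1(x),\dots,v_m(x)\}\qquad\text{for all }x\in\Sigma .
\]
\end{proposition}

\begin{proof}
We begin with two observations valid for any radial network.

(A) For $1\le i\le\min(n,L+1)$, there is a controlled $(n+1-i)$-patch on which $T_i\circ\rho_{i-1}\circ\cdots\circ\rho_1\circ T_1$ agrees with an affine map $p_i$. For $i=1$, take the whole cube. To pass from $i$ to $i+1$, apply Lemma~\ref{lem:level} to $|p_i|^2$. This is a polynomial of degree at most $2$ in $n$ variables, regardless of the width $n_i$. On the smaller patch, $\rho_i$ multiplies its input by a constant.

(B) If $z$ lies in the span of $a_1,\dots,a_k$, then $\rho(Wz+b)$ lies in the span of $Wa_1,\dots,Wa_k,b$. Likewise, $(Wz+b,1)$ lies in the span of $(Wa_1,0),\dots,(Wa_k,0),(b,1)$. Consequently, if the output of layer $i$ lies in the span of $k$ vectors depending affinely on $x$, then $(F(x),1)$ lies in the span of $k+L-i+1$ such vectors.

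Condition \eqref{eq:star} can fail in three ways. In each case, any unused $v_j$ are set to zero.

{\bf Case 1: $L\le n+m-2$.} Append identity layers so that $L=n+m-2$, and take $\Sigma$ from (A) with $i=n$. If $m=1$, then $n=L+1$ and $F=p_n$ on $\Sigma$, so we take $v_1=(p_n,1)$. If $m\ge2$, the output of layer $n$ is a multiple of $p_n(x)$ on $\Sigma$. Then (B) gives $1+L-n+1=m$ vectors.

{\bf Case 2: $n_i\le n-i$ for some $i$.} Start from the $(n+1-i)$-patch given by (A). Apply Lemma~\ref{lem:level} another $n-i$ times, first to the $n_i$ coordinates of $p_i$ and then to the zero polynomial. On the resulting $1$-patch, $p_i$ is constant, and hence so is $F$. Take $v_1$ to be the constant value of $(F,1)$.

{\bf Case 3: $n_i\le m-L+i-1$ for some $i$.} Apply (B) to a basis of $\R^{n_i}$. This gives at most $m$ constant vectors, and $\Sigma$ can be an edge of the cube.
\end{proof}

\begin{lemma}\label{lem:psi}
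There is a smooth Lipschitz function $\psi:\R^n\to\R$ such that $\max\psi-\min\psi\ge2\pi+2$ on every segment of length one.
\end{lemma}

\begin{proof}
Let $\psi_0(x)=\sum_{i=1}^n2^i\cos x_i$. Consider $\psi_0(z+tv)$ for $t\in[0,1]$ and $|v|=1$, and group its terms by the frequency $|v_i|$. At least one frequency is positive. The terms with a given positive frequency sum to a nonzero sinusoid, because the largest of their amplitudes exceeds the sum of the others. Sinusoids of distinct positive frequencies, together with the constant $1$, are linearly independent on $[0,1]$. So $\psi_0$ is not constant on the segment.

Its maximum minus its minimum on the segment is continuous in $(z,v)$ and periodic in $z$, and so has a positive lower bound. Take $\psi$ to be a large multiple of $\psi_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:class}, part 2]
Let $\Gamma(t)=(\cos t,\cos2t,\dots,\cos mt)$. The coordinates of $(\Gamma,1)$ are linearly independent functions, so
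\[
\theta=\tfrac12\min_{|\xi|=1}\ \max_t\bigl|\langle\xi,(\Gamma(t),1)\rangle\bigr|
\]
lies in $(0,\frac12]$. Let $\Lambda$ be a Lipschitz constant of $\psi$, and put $\eta=\min\bigl(1/\Lambda,\ \theta/(2m+4)\bigr)$.

Let $F$ violate \eqref{eq:star}, and let $\alpha$ parametrize the patch $\Sigma$ of Proposition~\ref{prop:arc}. Let $\Pi(x)$ be the orthogonal projection of $\R^{m+1}$ onto the orthogonal complement of $v_1(x),\dots,v_m(x)$. Then $\Pi(x)\ne0$, and $\Pi(x)(F(x),1)=0$ on $\Sigma$. As a matrix-valued map, $\Pi$ is bounded and has bounded complexity.

Apply Lemma~\ref{lem:flat} three times. We obtain an interval on which $\alpha$ is $C^1$, and on which $\alpha'/|\alpha'|$ and $\Pi\circ\alpha$ each vary by at most $\eta$. Its length is at least a number $s>0$ that depends only on $n$ and $m$. Note that $|\alpha'|\ge1$, since one coordinate of $\alpha$ is the parameter. Reparametrizing by arc length gives a curve $\zeta:[0,s]\to\Sigma$ with
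\begin{equation}\label{eq:arc}
|\zeta(t)-\zeta(0)-t\zeta'(0)|\le\eta s,\qquad \|\Pi(\zeta(t))-\Pi(\zeta(0))\|\le\eta .
\end{equation}

Define $f(x)=\Gamma(\psi(x/s))$. This function does not depend on $F$. By \eqref{eq:arc}, the curve $\zeta/s$ follows a unit segment to within $\eta\le1/\Lambda$. By Lemma~\ref{lem:psi}, the values of $\psi(\zeta/s)$ therefore fill an interval of length at least $2\pi$. So $f\circ\zeta$ takes every value of $\Gamma$.

Suppose that $|F-f|\le\theta$ on $[0,1]^n$. Then $|(F,1)|\le m+2$ there. Let $\xi$ be a unit vector in the range of $\Pi(\zeta(0))$. For $x$ on the curve,
\[
|\langle\xi,(F(x),1)\rangle|
=\bigl|\bigl\langle\xi,\bigl(\Pi(\zeta(0))-\Pi(x)\bigr)(F(x),1)\bigr\rangle\bigr|
\le\eta(m+2)\le\theta/2 .
\]
Hence $|\langle\xi,(\Gamma(t),1)\rangle|\le3\theta/2$ for all $t$, contrary to the definition of $\theta$.

Thus every network violating \eqref{eq:star} is at distance more than $\theta$ from $f$ on the cube. This class of networks is closed under scalar multiplication. So we may take $f_*$ to be $f/\theta$ times a smooth cutoff equal to $1$ on the cube.
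\end{proof}

\section{Proofs for explicit activations}\label{app:explicit}

\subsection{Proof of Theorem \ref{thm:round}: radial rounding}

We use Kronecker's theorem in the following form \cite[Chapter XXIII]{HW}. If $d_1,\dots,d_P\in\R$ are linearly independent over $\mathbb Q$, then for every $\lambda_0$ the points $(\lambda d_1,\dots,\lambda d_P)$ with real $\lambda\ge\lambda_0$ are dense in $\R^P/\Z^P$.

\begin{lemma}\label{lem:indep}
For almost every $c\in\R^n$, the numbers $d_k=|(k-c,1)|$, $k\in\Z^n$, are linearly independent over $\mathbb Q$.
\end{lemma}

\begin{proof}
There are countably many rational relations, and a nonzero real analytic function vanishes only on a null set. So it suffices to show that any finitely many $d_k$ are linearly independent as functions of $c$.

Choose a unit vector $v$ for which the numbers $a_k=\langle k,v\rangle$ are distinct. On the line $c=sv$, we have $d_k=\sqrt{(s-a_k)^2+b_k^2}$ with $b_k\ge1$. Continue a linear relation analytically along the vertical segment from $s=a_k$ toward $s=a_k+\mathrm{i}b_k$. The derivative of $d_k$ becomes unbounded, while the other functions are holomorphic near the closed segment. So the coefficient of $d_k$ is zero.
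\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:round}]
Put $\omega(r)=r-\lfloor r+\frac12\rfloor\in[-\frac12,\frac12)$. Radial rounding is $\rho(v)=v-\omega(|v|)\,v/|v|$, and it moves each point by at most $\frac12$. It is enough to achieve an error less than $4\eps$.

Write $f=\ell+g$. At the cost of an error $\eps$, assume that $g=(g_1,\dots,g_m)$ has compact support. Rescale $x$ so that $\ell$ and $g$ each vary by at most $\eps$ over distances up to $n+1$. Fix $c$ as in Lemma~\ref{lem:indep}, with $|c|\le1$. Fix $S>0$ such that all the numbers
\[
\alpha_{jk}=g_j(k)\,d_k/S\qquad(1\le j\le m,\ k\in\Z^n)
\]
lie in $[-\frac14,\frac14]$. Fix $R>n+2$ such that $g(x)=0$ for $|x|>R$ and $S/(2(R-n-2))\le\eps/m$.

Let $\eta>0$ be small. The constants in $O(\eta)$ below depend only on the data fixed so far. By Kronecker's theorem, choose $\lambda_m,\dots,\lambda_1$, in this order, with $\lambda_m\ge1/\eta$, with $\lambda_j\ge\lambda_{j+1}/\eta$, and with
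\[
|\omega(\lambda_jd_k)-\alpha_{jk}|\le\eta\qquad\text{whenever }|k|\le R+n+1 .
\]

{\bf The first $n$ layers.} Layer $i$ applies $z\mapsto\rho(z+Me_i)-Me_i$, where $M$ is a large integer. For $z$ in a bounded set and $v=z+Me_i$, we have $|v|=M+z_i+O(1/M)$ and $v/|v|=e_i+O(1/M)$. So this layer puts the $i$-th coordinate within $O(1/M)$ of the integer $\lfloor|v|+\frac12\rfloor-M$, and changes the other coordinates by $O(1/M)$. After $n$ layers we have a point $X$ with $|X-x|\le n/2$. For large $M$, whenever $|x|\le R$, the point $X$ is within $\eta/\lambda_1$ of some $k\in\Z^n$ with $|k-x|\le n+1$.

{\bf The last $m$ layers.} Before layer $n+j$, the state is $(X,y_1,\dots,y_{j-1})$. The input of the layer is
\[
p=\bigl(\lambda_j(X-c),\,y_1,\dots,y_{j-1},\,\lambda_j\bigr)\in\R^{n+j},
\]
and its output is $tp$, where $t=1-\omega(|p|)/|p|$. The new state is the following affine function of $tp$:
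\[
X\leftarrow c+t(X-c),\qquad y_i\leftarrow ty_i\quad(i<j),\qquad
y_j=S\lambda_j(1-t)=S\,\omega(|p|)\,\frac{\lambda_j}{|p|}.
\]
This moves $X$ by at most $1/(2\lambda_j)$ and multiplies the earlier $y_i$ by $1+O(\eta)$. The new coordinate satisfies $|y_j|\le S/2$. So for small $\eta$, we have $|X-x|\le n+1$ and $|y_i|\le S$ at every stage. We set $F=\ell(X)+(y_1,\dots,y_m)$ at the end, and note that $|\ell(X)-\ell(x)|\le\eps$.

Suppose $|x|\le R$. On entering layer $n+j$,
\[
|X-k|\le\frac{\eta}{\lambda_1}+\sum_{i<j}\frac1{2\lambda_i}\le\frac{m\eta}{\lambda_j}.
\]
The coordinates $y_i$ change $|p|$ by at most $mS^2/\lambda_j$. Hence $|p|=\lambda_jd_k+O(\eta)$. Since $|\alpha_{jk}|\le\frac14$, no jump of $\omega$ intervenes for small $\eta$, and $\omega(|p|)=\alpha_{jk}+O(\eta)$. Therefore $y_j=g_j(k)+O(\eta)$, and the final vector $y$ satisfies $|y-g(x)|\le\eps+O(\eta)$.

Suppose $|x|>R$. Then $|p|\ge\lambda_j(R-n-2)$, so $|y_j|\le\eps/m$ when it is created. As $g(x)=0$, we again get $|y-g(x)|\le\eps+O(\eta)$.

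The total error is at most $3\eps+O(\eta)$, which is less than $4\eps$ for small $\eta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:step}: Step-ReLU}

Conjugating Step-ReLU by an invertible affine map gives the \emph{collapse} of an open ellipsoid. This map sends the ellipsoid to its center and fixes all other points, and it costs one layer. Collapsing balls to points in an extra dimension, and moving single points by collapsing thin ellipsoids, are both ideas from \cite{GLW}. We combine them so that neither disturbs the affine part of $f$.

\begin{proof}[Proof of part 1]
By compactness, there are open balls $B_1,\dots,B_N$, with centers $c_i$ and radii $r_i$, such that $|f-f(c_i)|<\eps/2$ on $B_i$ and $|f-\ell|<\eps/2$ outside their union. Regard $\R^m$ as a coordinate subspace of $\R^w$. Since $w>n$, the set $\ell(\R^n)$ lies in the zero set of a nonconstant affine function $H:\R^w\to\R$. Choose $u$ with $H(z+u)=H(z)+1$. Choose $d_i\in\R^w$ with $|d_i-f(c_i)|<\eps/2$ and $H(d_i)\neq0$. Fix $0<a<\min_i|H(d_i)|$, and put $a_i=3^{-i}a\operatorname{sign}H(d_i)$.

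Write points of $\R^w$ as $(x,v)\in\R^n\times\R^{w-n}$, and embed $x$ as $(x,0)$. For $i=1,\dots,N$ in turn, collapse the ellipsoid
\[
\frac{3|x-c_i|^2}{4r_i^2}+\frac{|v-a_ie_1|^2}{4a_i^2}<1 .
\]
It meets $\{v=0\}$ exactly in $B_i$. It lies in $\{|v|<3|a_i|\}$, so it contains no earlier center. Next apply the affine map $(x,v)\mapsto\ell(x)+v_1u$. A point $x$ outside all the balls is now at $\ell(x)\in\{H=0\}$. Any other point is at $z_i=\ell(c_i)+a_iu$, where $B_i$ is the first ball containing it. The $z_i$ are distinct, because $H(z_i)=a_i$.

Perturb $d_1,\dots,d_N$ in turn, preserving the inequalities and signs above, so that the line through $z_i$ and $d_i$ contains no $z_j$ with $j\ne i$ and no $d_j$ with $j<i$. At each step this excludes finitely many lines, which is possible since $w\ge2$. The segment from $z_i$ to $2d_i-z_i$ misses $\{H=0\}$, because $H$ has the same sign at both ends. So there is a thin open ellipsoid, centered at $d_i$ and containing this segment, that avoids $\{H=0\}$ and all the points just listed.

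Collapse these ellipsoids in order. This sends each $z_i$ to $d_i$ and fixes $\{H=0\}$. Projecting onto $\R^m$ gives the required $F$, with $2N$ hidden layers.
\end{proof}

\begin{proof}[Proof of part 2]
If $w=m$, then widths less than $w$ violate \eqref{eq:star}, and we take $f=f_*$.

Otherwise all hidden widths are at most $n$. Let $f$ be continuous and compactly supported with $\max|f|=2$, and suppose that $e=\sup|F-f|$ is finite. If all of $T_1,\dots,T_{L+1}$ were injective, then $F$ would agree with an injective affine map outside a bounded set, and would be unbounded. So there is a first index $j$ for which $T_j$ is not injective.

The maps $T_1,\dots,T_{j-1}$ are bijections of $\R^n$. Hence the output $G$ of layer $j-1$ agrees with an affine bijection of $\R^n$ outside a bounded set. (For $j=1$, let $G$ be the identity.) For any $x$, the fiber of $T_j$ through $G(x)$ contains a line. It therefore contains $G(x')$ for some $x'$ outside the support of $f$. Then $|F(x)|=|F(x')|\le e$, and so $|f(x)|\le2e$. As $x$ was arbitrary, $e\ge1$.
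\end{proof}

\end{document}
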